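# Amortized Langevin Dynamics below the Rank Condition: A Parameter–Time Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Langevin dynamics (ALD) samples the $k$-dimensional latent variables of $n$ observations by running a Langevin diffusion on the parameters of an encoder. Its known guarantee needs at least $nk$ parameters. This paper studies how far that number can be lowered in continuous time. For a Gaussian prior and bounded, positive, continuously differentiable likelihoods, we give a closed-form encoder with **one** sampled parameter whose output converges to the exact joint posterior, for any number of distinct observations from a countable set. We then determine the price of saving parameters when the log-likelihoods are bounded and Lipschitz. Let $q=nk/D$, where $D$ is the number of parameters. If $D$ divides $n$ and $q\ge2$, the best 1-Lipschitz encoder with bounded initial output reaches a small Wasserstein error $\varepsilon$ in time $\varepsilon^{-2(q-1)}$, up to a factor $(\log\frac1\varepsilon)^{O(q)}$. At fixed small error, $\Theta(n/\log n)$ parameters are necessary and sufficient for polynomial time. Finally, for angular latent variables with a smooth positive posterior, the original linear encoder with generic features attains the optimal exponent at every width below $n$.

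## 1 Introduction

Training a deep latent variable model by Markov chain Monte Carlo (MCMC) requires samples from one posterior per observation. Taniguchi et al. (2022) proposed to replace these separate chains by a single Langevin diffusion on the parameters of an encoder, and to read the samples off the encoder's output. They proved that this *amortized Langevin dynamics* (ALD) has the correct stationary distribution when the sampled parameters form a final linear layer and the features of the $n$ observations have rank $n$.

With $k$-dimensional latent variables, the rank condition forces the layer to have at least $nk$ entries. The state of the amortized sampler is then no smaller than the state of the chains it replaces. In contrast, the size of the encoder in amortized variational inference does not depend on $n$. It is natural to ask whether ALD can really share parameters among observations and remain exact.

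Counting dimensions suggests that it cannot. With $D<nk$ parameters, the output of a smooth encoder lies in a set of posterior probability zero. However, this rules out only convergence in total variation, whereas learning needs convergence of expectations. We prove the following results for the continuous-time dynamics, writing $q=nk/D$.

- **One parameter suffices for exactness** (Theorem 1). For a Gaussian prior and a countable data space, a single encoder with $D=1$ works for every batch of distinct observations and all bounded, positive $C^1$ likelihoods.
- **Sharing costs time exponential in $q$** (Theorem 2). For bounded Lipschitz log-likelihoods, we bound the error of every Lipschitz encoder with bounded initial output from below, even if the encoder is designed for the given decoder.
- **The exponent $2(q-1)$ in this bound is attained** when $D$ divides $n$ and $q\ge2$ (Theorem 3). In polynomial time and at fixed small error, the parameter count of Taniguchi et al. can be reduced by a factor of order $\log n$, and by no more (Corollary 4).
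- **For angular latent variables the linear encoder is already optimal** (Theorem 5). With generic features of width $d<n$ and a smooth potential, its error is $t^{-d/(2(n-d))+o(1)}$.

## 2 Preliminaries

### 2.1 Problem Definition

Fix observations $x^{(1)},\dots,x^{(n)}$, and collect their latent variables in $Z=(z^{(1)},\dots,z^{(n)})\in\mathbb R^m$, where $m=nk$. Except in Section 3.4, the prior is standard Gaussian. Let $\ell_i(z)=-\log p(x^{(i)}\mid z)$, up to an additive constant. The joint posterior is

$$
p_*(dZ)\propto e^{-U(Z)}dZ,\qquad U(Z)=\tfrac12|Z|^2+\sum_{i=1}^n\ell_i(z^{(i)}),
$$

where $|\cdot|$ is the Euclidean norm. The quantitative results on $\mathbb R^m$ use the following assumption.

**(A)** Each $\ell_i$ is $C^1$, with $0\le\ell_i\le M$ and $|\nabla\ell_i|\le M$.

For example, (A) holds for a Gaussian or discretized logistic likelihood with a bounded, Lipschitz $C^1$ decoder. We measure error by the Wasserstein distance per coordinate,

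$$
\mathcal W(\nu,\nu')=\inf_{Z\sim\nu,\;Z'\sim\nu'}\ \tfrac1m\,\mathbb E\|Z-Z'\|_1 .
$$

### 2.2 Amortized Langevin Dynamics

An encoder $f(x;\phi)$ with sampled parameters $\phi\in\mathbb R^D$ acts on the batch through the map $F(\phi)=(f(x^{(i)};\phi))_{i\le n}$, which we also call the encoder. ALD is the process

$$
d\phi_t=-\nabla V(\phi_t)\,dt+\sqrt2\,dB_t,\qquad V=U\circ F,\qquad Z_t=F(\phi_t).\tag{1}
$$

We write $\operatorname{err}(t)=\mathcal W(\operatorname{Law}(Z_t),p_*)$.

Taniguchi et al. take $f(x;\Phi)=\Phi g(x)$ with $\Phi\in\mathbb R^{k\times d}$. Then $F(\Phi)=\Phi G^\top$, where $G$ has rows $g(x^{(i)})$, and their condition is $\operatorname{rank}G=n$. For this encoder on $\mathbb R^m$ the condition is necessary, since otherwise $Z_t$ stays in a proper subspace.

In every case below, the drift in (1) has linear growth or the diffusion is one-dimensional and recurrent. Equation (1) therefore has a unique global solution (Veretennikov, 1981). Its generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. Its semigroup $P_t$ is self-adjoint on $L^2(\mu)$, where $\mu(d\phi)=e^{-V}d\phi$, and has Dirichlet form $\int|\nabla u|^2d\mu$ (Fukushima et al., 2011). The measure $\mu$ may be infinite.

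Comparing running times requires a normalization. If $F$ is $\Lambda$-Lipschitz, then $\Lambda\phi_{t/\Lambda^2}$ is ALD for the 1-Lipschitz encoder $F(\cdot/\Lambda)$, so rescaling the parameters only changes the clock. We call $(F,\phi_0)$ **admissible** if $F$ is 1-Lipschitz and $|F(\phi_0)|\le M\sqrt m$. Datapoint-wise Langevin dynamics started at the origin is admissible, with $F$ the identity.

## 3 Results

### 3.1 An Exact Encoder with One Parameter

For a scalar $\phi$, define

$$
f(x;\phi)=\log(e+\phi^2)\,\cos\big(\phi\,g(x)\big),\qquad g(x)=\exp(Wx+b)\in\mathbb R^k.\tag{2}
$$

The cosine and exponential act coordinatewise. The weights $(W,b)$ are drawn once and frozen.

**Theorem 1.** *Let $\mathcal X$ be a countable set of input vectors, such as the set of all 8-bit images of a given size. For Lebesgue-almost every $(W,b)$, the following holds. Take any $n$, any distinct $x^{(1)},\dots,x^{(n)}\in\mathcal X$, any $C^1$ functions $\ell_i$ that are bounded below, and any $\phi_0\in\mathbb R$. Then ALD with the encoder (2) satisfies*

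$$
\mathbb E\,h(Z_t)\to p_*(h)\qquad\text{and}\qquad\frac1T\int_0^Th(Z_t)\,dt\to p_*(h)\ \text{ in probability}
$$

*for every bounded continuous $h:\mathbb R^m\to\mathbb R$.*

Appendix A contains the proof. The curve $\phi\mapsto F(\phi)$ fills a slowly growing cube, and near the center of the cube its occupation density becomes flat. Weighting by $e^{-V}$ turns this flat density into the posterior. In particular, the time-averaged estimate of the decoder's gradient is consistent whenever its integrand is bounded and continuous.

### 3.2 A Lower Bound for All Lipschitz Encoders

**Theorem 2.** *For every $k$ and $M>0$ there are constants $c,C>0$ with the following property. Let $(F,\phi_0)$ be admissible with $D<m$ parameters, and put $q=m/D$.*

1. *For all likelihoods satisfying (A) and all $t\ge0$,*
$$
\operatorname{err}(t)\ \ge\ \Big(C^{q}\sqrt{t+2}\,\log(t+2)\Big)^{-1/(q-1)}.
$$
2. *If $\log(t+2)\le cq$, there are likelihoods satisfying (A) for which the 1-Wasserstein errors of the $m$ coordinate marginals of $Z_t$ average at least $c$.*

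Appendix B contains the proof. Reversibility confines the parameters to a ball of radius about $\sqrt{mt}$, and a Lipschitz image of that ball has a small covering number.

In part 1 the encoder may depend on the decoder. Part 2 shows that, for a guarantee covering all decoders, the exponential cost remains even if only the marginals are required.

### 3.3 A Matching Encoder

**Theorem 3.** *For every $k$ and $M$ there are $C,\varepsilon_0>0$ with the following property. Let $D\le n$ satisfy $k\lfloor n/D\rfloor\ge2$, put $\bar q=k\lceil n/D\rceil$, and let $\varepsilon\le\varepsilon_0$. There is a 1-Lipschitz $F:\mathbb R^D\to\mathbb R^m$ with $F(0)=0$ such that, for all likelihoods satisfying (A) and every $\phi_0$,*

$$
\operatorname{err}(t)\le\varepsilon\qquad\text{whenever}\qquad t\ge\varepsilon^{-2(\bar q-1)}\big(\log\tfrac1\varepsilon\big)^{C\bar q}.
$$

Each parameter traces a curve through the latent space of one group of observations. The curve visits regions in decreasing order of prior density. This order keeps the barriers on the way back to the origin bounded as $\varepsilon\to0$, which is what gives the exact exponent.

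Let $T^*(D,\varepsilon)$ be the infimum of the times $t$ at which some admissible pair with $D$ parameters has $\operatorname{err}(t)\le\varepsilon$.

**Corollary 4.** *Assume (A), and let $\varepsilon$ be sufficiently small in terms of $k$ and $M$.*

1. *If $D$ divides $n$ and $q=m/D\ge2$, then*
$$
\log T^*(D,\varepsilon)=2(q-1)\log\tfrac1\varepsilon+O\big(q\log\log\tfrac1\varepsilon\big),
$$
*where the implied constant depends only on $k$ and $M$.*
2. *For fixed $k,M,\varepsilon$ and $a>0$, the least $D$ with $T^*(D,\varepsilon)\le n^a$ is $\Theta(n/\log n)$ as $n\to\infty$.*

Theorem 3 and Corollary 4 are proved in Appendix C.

### 3.4 Angular Latent Variables

The encoder of Theorem 3 is built for a prescribed accuracy. When the latent coordinates are angles, the original encoder attains the optimal exponent without this tuning.

Let the latent space be $\mathbb T^k$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and define $\mathcal W$ using distance on the circle. Read the output of the linear encoder as angles, so that $F(\Phi)=\Phi G^\top\bmod2\pi$. Here $D=kd$ and $q=n/d$.

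**Theorem 5.** *Let $1\le d<n$. For Lebesgue-almost every $G\in\mathbb R^{n\times d}$, every $U\in C^\infty(\mathbb T^m)$ and every initial value,*

$$
\operatorname{err}(t)=t^{-\frac{d}{2(n-d)}+o(1)}\qquad(t\to\infty).
$$

*Every Lipschitz encoder $\mathbb R^{kd}\to\mathbb T^m$ has $\operatorname{err}(t)\ge t^{-\frac{d}{2(n-d)}-o(1)}$.*

Appendix D contains the proof. For a batch of 100 observations, the widths $d=1,50,90$ give the exponents $1/198$, $1/2$ and $9/2$.

### 3.5 Remarks

**Remark 1: Asymptotic validity alone does not constrain the size of the encoder.**

Theorem 1 gives exactness for arbitrarily large batches with one sampled parameter. The constraint appears only when running time is counted. Thus Theorem 1 is not a proposal for a practical sampler.

**Remark 2: The rank condition is within a logarithm of optimal for efficient sampling.**

Heuristically, each parameter acquires about $\frac12\log t$ nats of information by time $t$, whereas a posterior sample at fixed accuracy contains an amount proportional to $n$. Corollary 4 makes this accounting precise for admissible encoders.

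**Remark 3: Convergence cannot hold in total variation.**

For $D<m$, the range of a locally Lipschitz encoder is a Lebesgue null set. The total variation distance to $p_*$ is therefore one at all times.

## 4 Related Works

**Amortized MCMC** usually uses an encoder to initialize datapoint-wise chains (Hoffman, 2017; Li et al., 2017; Zahid et al., 2023). Taniguchi et al. (2022) sample the encoder itself, and their Theorem 1 is the closest earlier result. Aliahmadi et al. (2026) also train with a Gibbs ensemble of encoders. Subspace Langevin methods (Maunu and Yao, 2024) make low-dimensional moves but keep the full state. We know of no published exactness theorem or running-time lower bound for ALD with fewer than $nk$ parameters.

**Dense curves** are an old device for reducing dimension. Cukier et al. (1973) integrate along curves with incommensurate frequencies. Hilbert curves appear in the Monte Carlo methods of Skilling (2004) and Gerber and Chopin (2015). Oscillating functions with few parameters are known to be very expressive (Piantadosi, 2018; Yarotsky, 2021). Our constructions borrow this idea. For ALD, density of the curve is not enough: the curve must carry the correct measure on an unbounded space, and the diffusion must equilibrate along it.

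**Random motion on tori** is the setting of Theorem 5. Prescott and Su (2004) prove a discrepancy bound $O(t^{-d/(2r)})$ for a random walk on $\mathbb T^r$ with $d$ badly approximable generators. With $r=n-d$, this anticipates our exponent for a uniform target. A nonconstant potential couples the Fourier modes, so their argument does not apply directly. Qualitative ergodicity in a quasi-periodic medium is classical (Papanicolaou and Varadhan, 1981), and solving the Poisson equation under a Diophantine condition goes back to Kozlov (1978). Lemma 12 is a version of that result. Iterating it with the precise loss of derivatives gives the sharp rate.

**Heat kernel and quantization bounds** supply the tools for Theorem 2. We use the exponential-weight method of Davies (1992) and the usual volume argument for quantization error (Graf and Luschgy, 2000), keeping track of the dimension in both.

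## 5 Conclusion

Under the assumptions above, ALD can be exact with a single sampled parameter. For admissible encoders, the optimal running time is exponential in the number of latent coordinates per parameter, and polynomial time permits only a logarithmic saving over the rank condition.

The results have three limitations. Like the theorem they extend, they concern the diffusion on a fixed batch, so they do not cover discretization or changing minibatches. The lower bound assumes a global Lipschitz constant, which excludes the encoder (2) and most networks with several unconstrained sampled layers. Finally, on $\mathbb R^m$ the exponent is matched only when $D$ divides $n$, by an encoder that uses each observation's position in the batch.

## A Proof of Theorem 1

The proof rests on three lemmas. Constants in this appendix may depend on the batch and the test function. Adding constants to the $\ell_i$, we assume $\ell_i\ge0$. Write

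$$
F(\phi)=a(\phi)\cos(\phi\omega),\qquad a(\phi)=\log(e+\phi^2),\qquad\omega_{ij}=\exp(w_j\cdot x^{(i)}+b_j),
$$

where $w_j$ is the $j$-th row of $W$.

We use two published results.

- **Jackson's theorem.** A Lipschitz function $H$ on $\mathbb T^m$ is uniformly within $C_m\operatorname{Lip}(H)/K$ of a trigonometric polynomial of degree at most $K$ in each variable.
- **A consequence of Kleinbock and Margulis (1998, Theorem A).** Suppose $1,\omega_1,\dots,\omega_m$ are linearly independent real-analytic functions on a connected open set. At almost every point, only finitely many $\kappa\in\mathbb Z^m\setminus\{0\}$ satisfy $|\kappa\cdot\omega|\le\|\kappa\|_\infty^{-m-1}$.

**Lemma 6.** *For almost every $(W,b)$, every batch of distinct points of $\mathcal X$ has the following property. For every Lipschitz $H$ on $\mathbb T^m$ with mean $\bar H$, and every interval $I$ of length $L\ge1$,*

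$$
\Big|\frac1L\int_IH(\phi\omega)\,d\phi-\bar H\Big|\le C\big(\|H\|_\infty+\operatorname{Lip}H\big)L^{-\alpha},\qquad\alpha=\frac1{2m+2}.
$$

*Proof.* The functions $1$ and $\omega_{ij}$ are exponentials of distinct linear forms in $(W,b)$, so they are linearly independent. There are countably many batches, so the conclusion of Kleinbock and Margulis holds for all of them outside one null set. It excludes $\kappa\cdot\omega=0$, since all multiples of such a $\kappa$ would be solutions. Hence $|\kappa\cdot\omega|\ge c\|\kappa\|_\infty^{-m-1}$ for every $\kappa\ne0$.

Normalize $\|H\|_\infty+\operatorname{Lip}H=1$, and replace $H$ by its Jackson polynomial at a cost of $C/K$. This polynomial has $O(K^m)$ bounded coefficients. Each nonconstant character in it has average at most $CK^{m+1}/L$ in absolute value over $I$. The total error is at most $C/K+CK^{2m+1}/L$. Take $K=\lceil L^\alpha\rceil$. ∎

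**Lemma 7.** *For these $(W,b)$, we have $\mu([0,\infty))=\infty$, and every bounded continuous $h$ satisfies*

$$
\frac1{\mu([0,r])}\int_0^rh(F)\,d\mu\to p_*(h)\qquad(r\to\infty).
$$

*Proof.* It suffices to show that

$$
\frac{a(r)^m}{r}\int_0^r\psi(F(\phi))\,d\phi\to\pi^{-m}\int_{\mathbb R^m}\psi\tag{3}
$$

for $\psi=e^{-U}$ and $\psi=he^{-U}$. Both functions are continuous and $O(e^{-|Z|^2/2})$. For any $\delta>0$, each is therefore within $\delta e^{-|Z|^2/4}$ of a compactly supported Lipschitz function. So it is enough to prove (3) for Lipschitz $\psi$ with $|\psi|\le Ce^{-|Z|^2/4}$.

Let $J(s)$ be the mean of $\psi(s\cos\theta)$ over $\theta\in\mathbb T^m$. It is bounded and Lipschitz in $s$. Cut $[r^{3/4},r]$ into intervals with lengths between $\sqrt r$ and $2\sqrt r$. Since $a'(\phi)\le2/\phi$, the amplitude varies by $O(r^{-1/4})$ on each. Freezing it on each interval and applying Lemma 6 gives

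$$
\int_0^r\psi(F)\,d\phi=\int_0^rJ(a(\phi))\,d\phi+O\big(r^{3/4}+a(r)\,r^{1-\alpha/2}\big).
$$

The error term is $o(r/a(r)^m)$. Moreover,

$$
s^mJ(s)=\pi^{-m}\int_{(-s,s)^m}\psi(Z)\prod_{j=1}^m\big(1-Z_j^2/s^2\big)^{-1/2}dZ\ \to\ \pi^{-m}\int\psi .
$$

Here dominated convergence applies on $\|Z\|_\infty\le s/2$, and the remainder is $O(s^me^{-s^2/16})$. Since $\int_0^ra^{-m}\,d\phi\sim r/a(r)^m$, we obtain (3). ∎

**Lemma 8.** *Let $V\ge0$ be an even $C^1$ function on $\mathbb R$ with $\mu(\mathbb R)=\infty$. Let $\tilde h$ be even, bounded and continuous, with $\int_0^r\tilde h\,d\mu=o(\mu([0,r]))$. Then, from every starting point, $\mathbb E\tilde h(\phi_t)\to0$ and $T^{-1}\int_0^T\tilde h(\phi_t)\,dt\to0$ in probability.*

*Proof.* For $\delta>0$, choose $r_\delta$ so that

$$
\Big|\int_0^r\tilde h\,d\mu\Big|\le\delta\,\mu([0,r])\qquad\text{for }r\ge r_\delta.\tag{4}
$$

*Convergence of the mean.* The scale function $\int_0^\phi e^V$ is unbounded in both directions, so the diffusion is recurrent. As $V$ is even, $|\phi_t|$ is itself a diffusion. Run two copies of $|\phi_t|$ independently until they meet, and together afterwards. They keep their order, and they meet no later than the time at which the upper copy hits zero.

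This coupling has two consequences. It suffices to prove convergence for one initial law. Also, $P_t$ preserves the class of bounded even functions that are nonincreasing in $|\phi|$.

Start from $u_0\mu$, where $u_0=\mathbf 1_{[-1,1]}/\mu([-1,1])$. By self-adjointness, the law at time $t$ is $u_t\mu$ with $u_t=P_tu_0$. Each level set $\{u_t>s\}$, $s>0$, is thus a bounded symmetric interval. Write $u_t=\int_0^\infty\mathbf 1_{\{u_t>s\}}ds$ and apply (4) to the level sets of radius at least $r_\delta$. This gives

$$
|\mathbb E\tilde h(\phi_t)|\le\delta+\|\tilde h\|_\infty\int_{-r_\delta}^{r_\delta}u_t\,d\mu .
$$

By the spectral theorem, $u_t$ converges in $L^2(\mu)$ to a function of zero Dirichlet energy. That function is constant, and it is zero because $\mu$ is infinite. Let $t\to\infty$ and then $\delta\to0$.

*Convergence of time averages.* Define

$$
v(\phi)=\int_0^\phi e^{V(s)}\int_0^se^{-V(y)}\,dy\,ds,\qquad w(\phi)=\int_0^\phi e^{V(s)}\int_0^s\tilde h(y)e^{-V(y)}\,dy\,ds .
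$$

Then $\mathcal Lv=1$ and $\mathcal Lw=\tilde h$. The function $v$ is nonnegative and tends to infinity with $|\phi|$. By (4),

$$
|w'|\le\delta|v'|+C_\delta,\qquad|w|\le\delta v+C_\delta .
$$

Fix $K\ge2$ and $T>v(\phi_0)$. Let $S$ be the minimum of $T$ and the first time at which $v(\phi_t)=KT$. Itô's formula gives $\mathbb Ev(\phi_S)\le2T$, so $\mathbb P(S<T)\le2/K$. It also gives

$$
\Big|\sqrt2\int_0^Sv'(\phi_t)\,dB_t\Big|=|v(\phi_S)-v(\phi_0)-S|\le KT .
$$

By the Itô isometry, the corresponding stochastic integral of $w'$ has $L^2$ norm at most $\delta KT+C_\delta\sqrt{2T}$. Itô's formula for $w$ now yields

$$
\mathbb E\Big|\int_0^S\tilde h(\phi_t)\,dt\Big|\le2\delta KT+o(T).
$$

Divide by $T$, and let $T\to\infty$, $\delta\to0$ and $K\to\infty$ in that order. ∎

The encoder (2) is even in $\phi$, and so is $V$. By Lemma 7, Lemma 8 applies to $\tilde h=h\circ F-p_*(h)$. This proves Theorem 1. ∎

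## B Proof of Theorem 2

**Lemma 9.** *Assume (A), and let $(F,\phi_0)$ be admissible with $D\le m$. For $\eta\in(0,1)$ there is $C=C(M,\eta)\ge2$ such that, for all $t\ge0$,*

$$
\mathbb P\big(|\phi_t-\phi_0|>S\sqrt m\big)\le\eta,\qquad S=C\sqrt{t+2}\,\log(t+2).
$$

*Proof.* Translate so that $\phi_0=0$. Then

$$
|\nabla V(\phi)|\le|\phi|+2M\sqrt m,\qquad0\le V(\phi)\le|\phi|^2+Cm .
$$

Itô's formula and Grönwall's inequality give $\mathbb E|\phi_s|^2\le Cm$ for $s\le1$. This settles the case $t\le1$, so let $t>1$.

Let $\nu$ be the law of $\phi_1$, and let $\mathsf N=\mathcal N(0,2I)$. By Girsanov's theorem,

$$
\mathrm{KL}(\nu\,\|\,\mathsf N)\le\tfrac14\,\mathbb E\int_0^1|\nabla V(\phi_s)|^2ds\le Cm .
$$

The positive part of $\log(d\nu/d\mathsf N)$ has $\nu$-mean at most $\mathrm{KL}+1$. Markov's inequality therefore gives a set $A\subset\{|\phi|\le C\sqrt m\}$ with $\nu(A)\ge1-\eta/2$ on which $d\nu/d\mathsf N\le e^{Cm}$.

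The density of $\mathsf N$ is at most one, and $V\le Cm$ on $A$. Hence $u=\mathbf 1_A\,d\nu/d\mu$ is at most $e^{Cm}$. Since $\int u\,d\mu\le1$, we also have $\|u\|_2\le e^{Cm}$, where norms are taken in $L^2(\mu)$.

Put $u_s=P_su$ and $\lambda=\sqrt{m/t}$. For a bounded function $\xi$ with Lipschitz constant at most $2\lambda$,

$$
\frac d{ds}\int e^{2\xi}u_s^2\,d\mu=-2\int e^{2\xi}\big(|\nabla u_s|^2+2u_s\nabla u_s\cdot\nabla\xi\big)d\mu\le8\lambda^2\int e^{2\xi}u_s^2\,d\mu .
$$

Let $\xi$ increase to $2\lambda|\phi|$. As $\lambda\le\sqrt m$, we obtain

$$
\|e^{2\lambda|\phi|}u_{t-1}\|_2\le e^{4\lambda^2t}\|e^{2\lambda|\phi|}u\|_2\le e^{Cm}.
$$

Since $V\ge0$ and $|\phi|\ge\|\phi\|_1/\sqrt D$,

$$
\|e^{-\lambda|\phi|}\|_2^2\le(\sqrt D/\lambda)^D\le t^{D/2}.
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbb E\big[\mathbf 1_A(\phi_1)e^{\lambda|\phi_t|}\big]=\int e^{\lambda|\phi|}u_{t-1}\,d\mu\le e^{Cm}t^{D/4}.
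$$

Thus, with probability at least $1-\eta$,

$$
|\phi_t|\le\lambda^{-1}\big(Cm+\tfrac D4\log t+\log\tfrac2\eta\big)\le S\sqrt m .\qquad∎
$$

We turn to the theorem. For $0<\varepsilon\le1$, the ball in Lemma 9 has an $\varepsilon\sqrt m$-net with at most $(3S/\varepsilon)^D$ points. Let $Y$ be its image under $F$. Since $F$ is 1-Lipschitz and $\|\cdot\|_1\le\sqrt m\,|\cdot|$,

$$
|Y|\le(3S/\varepsilon)^D,\qquad\mathbb P\Big(\min_{y\in Y}\|Z_t-y\|_1\le\varepsilon m\Big)\ge1-\eta.\tag{5}
$$

The same set $Y$ works for all likelihoods satisfying (A).

*Part 1.* Take $\eta=1/4$, and suppose $\operatorname{err}(t)\le\varepsilon\le1$. Couple $Z_t$ optimally with $Z'\sim p_*$. Then $\|Z_t-Z'\|_1\le4\varepsilon m$ with probability at least $3/4$. By (5), $Z'$ is within $\ell_1$-distance $5\varepsilon m$ of $Y$ with probability at least $1/2$.

The density of $p_*$ is at most $e^{Mm}$. An $\ell_1$-ball of radius $5\varepsilon m$ has volume $(10\varepsilon m)^m/m!\le(10e\varepsilon)^m$. Therefore

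$$
\tfrac12\le(3S/\varepsilon)^D(C\varepsilon)^m .
$$

Taking $D$-th roots gives $\varepsilon^{q-1}\ge(6SC^q)^{-1}$. This proves part 1, which is trivial when $\operatorname{err}(t)>1$.

*Part 2.* For $\sigma\in\{\pm1\}^m$, define

$$
\ell_i(z)=\frac M{2k}\sum_{j=1}^k(1-\sigma_{ij}\tanh z_j).
$$

These functions satisfy (A). Under the posterior, each $\sigma_{ij}\tanh Z_{ij}$ has the same mean $\beta=\beta(k,M)>0$.

For uniformly random $\sigma$, the maximal inequality for sub-Gaussian variables gives

$$
\mathbb E_\sigma\max_{y\in Y}\langle\sigma,\tanh y\rangle\le\sqrt{2m\log|Y|}.
$$

Fix a $\sigma$ for which the maximum obeys this bound. By (5), ALD for these likelihoods satisfies

$$
\frac1m\mathbb E\langle\sigma,\tanh Z_t\rangle\le\eta+\varepsilon+\sqrt{2\log(3S/\varepsilon)/q}.
$$

Take $\eta=\varepsilon=\beta/4$. Then $\log(3S/\varepsilon)\le C\log(t+2)$, so the right-hand side is at most $3\beta/4$ if $\log(t+2)\le cq$ with $c$ small. Because $\tanh$ is 1-Lipschitz, the marginal errors average at least $\beta/4$. ∎

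## C Proofs of Theorem 3 and Corollary 4

Constants in this appendix depend only on $k$ and $M$. We first treat $D=1$, so that $q=m\ge2$. Set

$$
R=\lceil\log(1/\varepsilon)\rceil,\qquad N=\lceil R^7/\varepsilon\rceil,\qquad\delta=\frac1{RN}\le\frac\varepsilon{R^8}.
$$

Divide $[-R,R]^q$ into $(2R^2)^q$ *boxes* of side $1/R$, and each box into $N^q$ *cells* of side $\delta$. Order the boxes by increasing norm of their centers. We build a 1-Lipschitz curve $\gamma:[0,L]\to\mathbb R^q$ from two kinds of pieces.

- A *sweep* of a box visits each of its cell centers once, moving at unit speed between adjacent centers in back-and-forth order. It pauses for time $\delta/2$ at both ends. Each cell thus owns a parameter interval of length $\delta$, on which $\gamma$ differs from the cell center in at most one coordinate, by at most $\delta/2$.
- A *connector* joins the end of one sweep to the start of the next at unit speed. It follows a shortest arc on a sphere centered at the origin and then a radial segment. This is possible because $q\ge2$. An initial radial connector joins $0$ to the first sweep.

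Each connector has length at most $5R\sqrt q$. Hence

$$
L\le(2R^2)^q\big(\delta N^q+5R\sqrt q\big)\le\varepsilon^{-(q-1)}R^{Cq}.\tag{6}
$$

Extend $\gamma$ to an even, $2L$-periodic function, and let $V=U\circ\gamma$. The folded process $\operatorname{dist}(\phi_t,2L\mathbb Z)$ is a reflecting diffusion on $[0,L]$ with stationary law $\bar\mu\propto e^{-V}$.

The curve and the cube lie in $\{\|Z\|_1\le Rq\}$. For laws on this set, $\mathcal W$ is at most $2R$ times the total variation distance.

**Lemma 10.** *For small $\varepsilon$, $\mathcal W(\gamma_\#\bar\mu,p_*)\le\varepsilon/2$.*

*Proof.* Since $V\ge0$, the connectors have total $\mu$-mass at most $5R\sqrt q\,(2R^2)^q$. Each of the $(2/\delta)^q$ cells in $[-1,1]^q$ contributes mass at least $\delta e^{-(M+1)q}$. Using $q\le2(q-1)$, we get

$$
\bar\mu(\text{connectors})\le(CR^3)^q\delta^{q-1}\le(C^2R^6\delta)^{q-1}\le C^2R^6\delta .
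$$

The last step holds because $C^2R^6\delta\le1$ for small $\varepsilon$.

Let $p_\delta$ be the law on cell centers with weights proportional to $e^{-U}$. Each partial derivative of $U$ is at most $R+M$ in absolute value on the cube. So $|V-U(y)|\le(R+M)\delta$ on the interval owned by the center $y$. Conditioning $\bar\mu$ on the sweeps and rounding to centers therefore gives a law within $CR\delta$ of $p_\delta$ in total variation. Altogether,

$$
\mathcal W(\gamma_\#\bar\mu,p_\delta)\le CR^7\delta .
$$

Both $p_\delta$ and $p_*$ are products over observations, so we may couple them one observation at a time. Each posterior density is at most $e^M$ times the Gaussian density. Conditioning it on $[-R,R]^k$ therefore costs at most $Ce^{-R^2/4}$. Its logarithm varies by at most $k(R+M)\delta$ on a $k$-dimensional cell, so discretizing costs at most $CR^2\delta$.

The total is at most $C(R^7\delta+e^{-R^2/4})\le C'\varepsilon/R$, which is at most $\varepsilon/2$ for small $\varepsilon$. ∎

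**Lemma 11.** *Put $\tau=L^2e^{(M+2)q}$. From every starting point, the folded process at time $t$ is within $2^{-\lfloor t/(2\tau)\rfloor}$ of $\bar\mu$ in total variation.*

*Proof.* On each box, $|Z|^2/2$ is within $q$ of its value at the center, and these central values are nondecreasing. On each connector, $|\gamma|$ is monotone. It follows that $|\gamma(s)|^2/2\le|\gamma(s')|^2/2+2q$ for $0\le s\le s'\le L$. By (A),

$$
V(s)-V(s')\le(M+2)q\qquad(0\le s\le s'\le L).
$$

The mean time to hit $0$ from $y$ is therefore

$$
\int_0^y\int_s^Le^{V(s)-V(s')}\,ds'\,ds\le\tau .
$$

By Markov's inequality and the Markov property, the hitting time exceeds $t$ with probability at most $2^{-\lfloor t/(2\tau)\rfloor}$. Couple the process with an independent stationary copy until they meet. They meet by the time the upper copy hits zero. ∎

Lemmas 10 and 11 give $\operatorname{err}(t)\le\varepsilon$ for $t\ge CR\tau$. By (6), this time is at most $\varepsilon^{-2(q-1)}(\log\frac1\varepsilon)^{Cq}$.

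For general $D$, split the observations into $D$ groups of size $\lfloor n/D\rfloor$ or $\lceil n/D\rceil$. Give group $j$ its own curve $\gamma_j$, and set $F(\phi)=(\gamma_1(\phi^1),\dots,\gamma_D(\phi^D))$. This map is 1-Lipschitz, vanishes at $0$, and does not depend on the likelihoods. The potential is a sum over groups, so the coordinates of $\phi_t$ are independent. The error is at most a weighted average of the group errors. Each group has between $2$ and $\bar q$ latent coordinates, which proves Theorem 3. ∎

*Proof of Corollary 4.* Let $q\ge2$, and put $A=C^{-q}\varepsilon^{-(q-1)}$ with $C$ from Theorem 2. For small $\varepsilon$, we have $A\ge100^{q-1}$. If $\operatorname{err}(t)\le\varepsilon$, then $\sqrt{t+2}\,\log(t+2)\ge A$, and hence

$$
t+2\ge\frac{A^2}{(2\log A)^2}\ge A .
$$

The first inequality gives the lower bound in part 1. Theorem 3 with $\phi_0=0$ gives the upper bound.

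The display does not require $D$ to divide $n$. It shows that $T^*\le n^a$ forces $q=O(\log n)$, that is, $D=\Omega(n/\log n)$. Conversely, take $D=\lceil Kn/\log n\rceil$ in Theorem 3. Then $\bar q\le k(1+K^{-1}\log n)$. For a sufficiently large constant $K$, the running time is at most $n^a$ for all large $n$. ∎

## D Proof of Theorem 5

Constants may now depend on $m$, $U$, the encoder and the initial value. Normalize $U\ge0$, and put $\rho=e^{-U}\in(0,1]$.

Let $\tau>q-1=(n-d)/d$. If $G$ has independent standard Gaussian entries and $\kappa\in\mathbb Z^n\setminus\{0\}$, then

$$
\mathbb P\big(|G^\top\kappa|\le|\kappa|^{-\tau}\big)\le C|\kappa|^{-d(\tau+1)} .
$$

These probabilities are summable, and $G^\top\kappa\ne0$ almost surely. Apply the Borel–Cantelli lemma along a sequence $\tau\downarrow q-1$, and then pass to matrices by considering a nonzero row. For almost every $G$ and every $\tau>q-1$, we obtain

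$$
|\kappa G|\ge c_\tau|\kappa|^{-\tau}\qquad\text{for all }\kappa\in\mathbb Z^{k\times n}\setminus\{0\}.\tag{7}
$$

For a function $u$ on $\mathbb T^m$, write $\partial u=(\nabla u)G$, and let $\partial^*$ be the adjoint of $\partial$ for Lebesgue measure. On functions of the form $u\circ F$, the generator acts as

$$
\mathcal Lu=-\rho^{-1}\partial^*(\rho\,\partial u).
$$

We write $H^s$ for the Sobolev spaces on $\mathbb T^m$.

**Lemma 12.** *If $h$ is smooth and $p_*(h)=0$, there is a smooth $u$ with $p_*(u)=0$, $\mathcal Lu=h$, and $\|u\|_{H^s}\le C_s\|h\|_{H^{s+2\tau}}$ for all $s\ge0$.*

*Proof.* The operator $Q=\partial^*\partial$ has Fourier symbol $|\kappa G|^2$. By (7), it is invertible on smooth functions of Lebesgue mean zero, and each of $\partial Q^{-1}$ and $Q^{-1}\partial^*$ maps $H^{s+\tau}$ boundedly to $H^s$. The operator $\Pi=\partial Q^{-1}\partial^*$ is an orthogonal projection that commutes with derivatives.

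Define $Ay=\Pi((1-\rho)y)$, and choose $\theta\in(0,1)$ with $1-\rho\le\theta$. Let $s$ be a nonnegative integer. By the Leibniz rule, a derivative of $A^jy$ of order at most $s$ is a sum of at most $(j+1)^s$ terms. In each term, at least $j-s$ of the factors $1-\rho$ are undifferentiated. Thus

$$
\|A^j\|_{H^s\to H^s}\le C_s(j+1)^s\theta^{\,j}.
$$

So $\sum_{j\ge0}A^j$ is bounded on $H^s$ for integer $s$, and by interpolation for all $s\ge0$.

The function $\rho h$ has Lebesgue mean zero. Put

$$
y=-\partial Q^{-1}(\rho h),\qquad w=\sum_{j\ge0}A^jy,\qquad u=Q^{-1}\partial^*w .
$$

From $w=y+\Pi((1-\rho)w)$ we get $\Pi w=w$ and $\Pi(\rho w)=y$. Hence $\partial u=w$, and

$$
\partial^*(\rho\,\partial u)=\partial^*\Pi(\rho w)=\partial^*y=-\rho h .
$$

This says $\mathcal Lu=h$. The construction loses $\tau$ derivatives in forming $y$ and another $\tau$ in forming $u$. Subtracting $p_*(u)$ completes the proof. ∎

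**Lemma 13.** *For every $j\ge1$, every smooth $u$ on $\mathbb T^m$ and every $t\ge2$,*

$$
|\mathbb E\,\mathcal L^ju(Z_t)|\le C_jt^{D-j}\|u\|_\infty+C_je^{-t}\|u\|_{C^{2j}}.
$$

*Proof.* Choose a smooth cutoff $\chi:\mathbb R^D\to[0,1]$ that equals one on the ball of radius $t^2$ about $\phi_0$ and vanishes outside radius $t^2+1$, with derivatives bounded uniformly in $t$. Put $\tilde u=\chi\cdot(u\circ F)$.

The drift is bounded, so $\mathbb P(|\phi_t-\phi_0|\ge t^2)\le Ce^{-t}$. Replacing $(\mathcal L^ju)\circ F$ by $\mathcal L^j\tilde u$ therefore costs at most $C_je^{-t}\|u\|_{C^{2j}}$.

Since $V$ and $\nabla V$ are bounded, Girsanov's theorem shows that the law at time $1$ has a density $v\in L^2(\mu)$ with respect to $\mu$. The spectral theorem gives $\|\mathcal L^jP_{t-1}\|_{2\to2}\le C_jt^{-j}$. Hence

$$
|\mathbb E\,\mathcal L^j\tilde u(\phi_t)|=|\langle v,\mathcal L^jP_{t-1}\tilde u\rangle_\mu|\le C_jt^{-j}\|\tilde u\|_2\le C_jt^{D-j}\|u\|_\infty .\qquad∎
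$$

*Upper bound.* Fix $0<\beta<1/(2(q-1))$, and choose $\tau>q-1$ with $2\beta\tau<1$. Let $h$ be 1-Lipschitz with $p_*(h)=0$. Jackson's theorem, followed by centering, gives a trigonometric polynomial $h_K$ with

$$
p_*(h_K)=0,\qquad\|h-h_K\|_\infty\le C/K,\qquad\|h_K\|_{H^s}\le C_sK^s .
$$

Applying Lemma 12 $j$ times, we write $h_K=\mathcal L^ju$. Sobolev embedding gives

$$
\|u\|_\infty\le C_jK^{m+2j\tau},\qquad\|u\|_{C^{2j}}\le C_jK^{m+2j+2j\tau}.
$$

By Lemma 13,

$$
|\mathbb Eh(Z_t)|\le\frac CK+C_j\,t^DK^m\Big(\frac{K^{2\tau}}t\Big)^j+C_je^{-t}K^{m+2j+2j\tau}.
$$

Take $K=\lceil t^\beta\rceil$. Since $2\beta\tau<1$, a sufficiently large fixed $j$ makes the right-hand side $O(t^{-\beta})$, uniformly in $h$. Kantorovich duality gives $\operatorname{err}(t)=O(t^{-\beta})$.

*Lower bound.* Let $F:\mathbb R^{kd}\to\mathbb T^m$ be any Lipschitz encoder. After a constant change of clock, it is 1-Lipschitz. Both $V$ and $\nabla V$ are bounded, so the proof of Lemma 9 applies. The density of $p_*$ is bounded, and an $\ell_1$-ball in $\mathbb T^m$ has no more volume than one of the same radius in $\mathbb R^m$. The proof of part 1 of Theorem 2 therefore gives

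$$
\operatorname{err}(t)\ge c\big(\sqrt t\,\log t\big)^{-1/(q-1)}\qquad(t\ge2).
$$

Since $1/(2(q-1))=d/(2(n-d))$, the two bounds prove Theorem 5. ∎
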